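\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Ph}{\widehat{\mathbf{P}}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Gh}{\widehat{\mathbf{G}}}
\newcommand{\ts}{\theta^*}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\rh}{\widehat{r}}
\newcommand{\sh}{\widehat{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\|#1\|_\infty}
\newcommand{\spn}[1]{\|#1\|_{\operatorname{span}}}

\begin{document}

\begin{center}
{\bf\LARGE A short proof of instance-dependent $\ell_\infty$-bounds\\[4pt]
for plug-in policy evaluation}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
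\end{center}

\begin{abstract}
The value function of a discounted Markov reward process can be
estimated by solving the Bellman equation of the empirical model.
Pananjady and Wainwright proved two instance-dependent bounds on the
$\ell_\infty$-error of this plug-in estimator. One is computable from
the data; the other involves population quantities and was obtained by a
leave-one-out argument. We derive both from one error identity and
scalar tail bounds for functions that are fixed before sampling. The
leave-one-out argument is replaced by a two-line comparison of the
empirical and population resolvents at a single deterministic vector.
A logarithmic version of this comparison needs only Markov's inequality.
Together with a variance calculation, it extends both bounds from sample
sizes quadratic in the effective horizon to sample sizes linear in it.
For the population bound, linear growth is necessary.
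\end{abstract}

\section{Introduction}

Fixing a policy in a Markov decision process produces a Markov reward
process (MRP), and the quality of the policy is summarized by the value
function of that MRP. In reinforcement learning, this function must be
estimated from sampled transitions and rewards. The most direct method is
the plug-in approach, which computes the value function of the empirical
MRP.

The accuracy of this method varies widely between MRPs with the same
discount factor. The main theorem of Pananjady and
Wainwright~\cite[Theorem~1]{PW} accounts for this variation. It bounds
the $\ell_\infty$-error in terms of the one-step standard deviations of
the value function, accumulated along the chain. The obstacle in proving
it is that the estimated value function and the estimated transition
matrix depend on the same samples. The purpose of this paper is to prove
the theorem without having to analyze that dependence.

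\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Proof} & \textbf{Bounds} & \textbf{Sample size} &
\textbf{Device for the population bound}\\ \hline
\cite{PW} & data, population & $H^2\log(D/\delta)$ &
$D$ leave-one-out estimates\\ \hline
\cite{LWCC} & population & $H\log(D\log H/\delta)$ &
recursion over about $\log H$ vectors\\ \hline
Theorem~\ref{thm:main} & data, population & $H^2\log(D/\delta)$ &
one vector, Bernstein's inequality\\ \hline
Theorem~\ref{thm:linear} & data, population & $H\log(D/\delta)$ &
one vector, Markov's inequality\\ \hline
\end{tabular}
\caption{Instance-dependent analyses of the plug-in estimator for $D$
states, failure probability $\delta$ and large horizon
$H=\gamma/(1-\gamma)$, with constants omitted. The result
of~\cite{LWCC} assumes noiseless rewards, and its larger logarithm also
enters the error bound.}
\label{tab:related}
\end{table}

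\paragraph{Related work:}
Table~\ref{tab:related} lists the two earlier arguments known to us. The
original proof of the population bound~\cite{PW} builds, for each state,
an estimator in which the corresponding empirical row is replaced by the
true one. It compares these estimators with the plug-in estimate through
the Woodbury identity and two auxiliary lemmas, using independence
between rows. Agarwal et al.~\cite{AKY} use a related decoupling for
policy optimization.

The closest work to ours is that of Li et al.~\cite[Lemma~1]{LWCC}, who
already avoid leave-one-out arguments for a fixed policy. They construct
a sequence of auxiliary value functions, each having as its reward the
standard deviation of the preceding one. They then apply Bernstein's
inequality at every level, control the growth of the sequence by a
variance bound, and sum an expansion of logarithmic depth. The vector $u$
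in our proof is their first auxiliary value function. We show that none
of the later ones is needed, even in their range of sample sizes.

Variance-based analysis of the plug-in approach goes back to Azar et
al.~\cite{AMK}; the monograph~\cite{CCFLWY} gives a recent account of the
area. Zurek and Chen~\cite{ZC24,ZC26} remove sample size restrictions
from guarantees for plug-in planning. Their second paper also simplifies
the error decomposition and obtains logarithms free of the horizon. Like
our treatment of the data-dependent bound, it uses an empirical Bernstein
inequality at the true value function. The main results of those papers
are expressed through the horizon, span, diameter or mixing time, rather
than the accumulated standard deviations studied here. Khamaru et
al.~\cite{KPRWJ} give local minimax lower bounds for policy evaluation
and match them, up to logarithmic factors, with a different estimator.

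\paragraph{Contributions:}
We prove both parts of~\cite[Theorem~1]{PW}, restated as
Theorem~\ref{thm:main}, for every discount factor and with noisy rewards.
The main simplification is in the population bound, where the two
displays~\eqref{eq:super} and~\eqref{eq:compare} replace the decoupling
argument. For the data-dependent bound we keep the plan of~\cite{PW} and
shorten it by treating the bound as a semi-norm.

Theorem~\ref{thm:linear} then extends both bounds to sample sizes linear
in the horizon, with no additional logarithm. Its main ingredient,
Lemma~\ref{lem:log}, does the work of the recursion in~\cite{LWCC} with
one use of Markov's inequality per state. Proposition~\ref{prop:lower}
shows that the population bound fails at sublinear sample sizes. The
proof of Theorem~\ref{thm:main} uses neither of these two results. We do
not revisit the minimax lower bounds or the median-of-means estimator
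of~\cite{PW}.

\paragraph{Notation:}
We write $[D]=\{1,\dots,D\}$ and identify functions on $[D]$ with vectors
in $\real^D$. The vector of ones is $\ones$. Products, squares, absolute
values and logarithms of vectors are entrywise, as is the order
$\preceq$. The span semi-norm is
$\spn{\theta}=\max_j\theta_j-\min_j\theta_j$.

\section{Background and Problem Formulation}

We first recall the model and the way in which it is sampled.

\subsection{Markov reward processes and value functions}

An MRP on $[D]$ consists of a row-stochastic matrix $\Pm$, a reward
vector $r$ and a discount factor $\gamma\in(0,1)$. Its value function
solves the Bellman equation $\ts=r+\gamma\Pm\ts$. Thus $\ts=\Gm r$, where
$\Gm:=(\Id-\gamma\Pm)^{-1}$ is the resolvent.

\subsection{Observation model}

For each state $j$, we are given $N$ i.i.d.\ next states
$X_{1,j},\dots,X_{N,j}$ drawn from row $j$ of $\Pm$. We are also given $N$
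i.i.d.\ rewards $R_{1,j},\dots,R_{N,j}$ with mean $r_j$, satisfying
\[
\E\, e^{\lambda(R_{k,j}-r_j)}\le e^{\lambda^2\rho_j^2/2}
\qquad\text{for all }\lambda\in\real,
\]
where $\rho\succeq0$ is a fixed vector. We do not need independence
between different states, or between rewards and transitions.

\section{Main results}

We begin with the theorem to be reproved, and then examine its condition
on the sample size.

\subsection{Guarantees for the plug-in approach}

Let row $j$ of $\Ph$ be the empirical distribution of
$X_{1,j},\dots,X_{N,j}$, and let $\rh_j$ be the average reward observed at
$j$. The plug-in estimate is $\that:=\Gh\rh$, where
$\Gh:=(\Id-\gamma\Ph)^{-1}$. The population and empirical one-step
standard deviations of a vector $\theta$ are the non-negative vectors
defined by
\[
\sigma^2(\theta):=\Pm(\theta^2)-(\Pm\theta)^2
\qquad\text{and}\qquad
\sh^2(\theta):=\Ph(\theta^2)-(\Ph\theta)^2 .
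\]
Throughout, we fix $\delta\in(0,1)$ and put
\[
L:=\log(8D/\delta)\qquad\text{and}\qquad H:=\frac{\gamma}{1-\gamma}.
\]

\begin{theorem}[Pananjady and Wainwright~\cite{PW}]
\label{thm:main}
Let $c_1=36^2$ and $c_2=12$. If $N\ge c_1H^2L$, then with probability at
least $1-\delta$ the following two bounds hold together.
\begin{enumerate}
\item[(a)] The data-dependent bound:
\begin{equation}\label{eq:a}
\nrm{\that-\ts}\le c_2\left\{\sqrt{\frac LN}
\left(\gamma\nrm{\Gh\,\sh(\that)}+\frac{\nrm{\rho}}{1-\gamma}\right)
+\frac LN\cdot\frac{\gamma\spn{\that}}{1-\gamma}\right\}.
\end{equation}
\item[(b)] The population bound:
\begin{equation}\label{eq:b}
\nrm{\that-\ts}\le c_2\left\{\sqrt{\frac LN}
\left(\gamma\nrm{\Gm\,\sigma(\ts)}+\frac{\nrm{\rho}}{1-\gamma}\right)
+\frac LN\cdot\frac{\gamma\spn{\ts}}{1-\gamma}\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

The original statement leaves the universal constants unspecified, and we
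have not optimized ours.

Let us explain why no decoupling is required. Since part~(b) involves
$\Gm$, it is natural to write the error as
$\Gm\{\gamma(\Ph-\Pm)\that+\rh-r\}$, as is done in~\cite{PW}. The noise
$\Ph-\Pm$ then acts on the random vector $\that$. We instead keep $\Gh$ in
front, so that the noise acts on $\ts$. Bernstein's inequality bounds the
result by a deterministic vector, and only then do we exchange $\Gh$ for
$\Gm$. At that point the exchange costs one more tail bound, for the
deterministic vector $\Gm\sigma(\ts)$.

\subsection{How many samples do the bounds require?}

The same proof covers a larger range of sample sizes once two of its
estimates are sharpened.

\begin{theorem}
\label{thm:linear}
The conclusion of Theorem~\ref{thm:main} also holds, with the same
constants, whenever $N\ge c_1HL$.
\end{theorem}

This condition is weaker than that of Theorem~\ref{thm:main} for all
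$\gamma>1/2$. Pananjady and Wainwright suspected that their condition
could be relaxed for noiseless rewards, and Li et al.~\cite{LWCC}
confirmed this for a population bound with an extra iterated logarithm.
Theorem~\ref{thm:linear} removes that logarithm and includes the
data-dependent bound. It also allows noisy rewards, although the reward
term need not be small in this range. In Appendix~\ref{app:lower}, we show
that part~(b) does not hold under any threshold that is $o(H)$ for fixed
$(D,\delta)$.

\section{Proofs}

By the Neumann series, $\Gm$ and $\Gh$ have non-negative entries and row
sums $1/(1-\gamma)$. In particular, they preserve the order $\preceq$, and
$\gamma\Gh\ones=H\ones$. We use the deterministic quantities
\[
\eps:=\min\Big\{1,\sqrt{L/N}\Big\},\quad
\sigma:=\sigma(\ts),\quad b:=\spn{\ts},\quad u:=\Gm\sigma,\quad
\nu:=\sqrt{\frac{2L}{N}}\,\frac{\nrm{\rho}}{1-\gamma}.
\]
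The hypothesis of Theorem~\ref{thm:main} gives $H\eps\le1/36$.

Subtracting the two Bellman equations shows that the error
$\Delta:=\that-\ts$ satisfies
\begin{equation}\label{eq:error}
\Delta=\Gh\xi,\qquad\text{where}\quad
\xi:=\gamma(\Ph-\Pm)\ts+(\rh-r).
\end{equation}
Hence $\nrm{\Delta}\le M:=\nrm{\Gh|\xi|}$, and it suffices to bound $M$.
The following lemma contains all of the probability needed for
Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:tails}
For every $N\ge1$, with probability at least $1-3\delta/4$ we have
\begin{subequations}
\begin{align}
|\rh-r|&\preceq(1-\gamma)\nu\ones,\label{eq:rew}\\
|(\Ph-\Pm)\ts|&\preceq\sqrt2\,\eps\,\sigma+\eps^2b\ones,\label{eq:bern}\\
|(\Ph-\Pm)\ts|&\preceq2\eps\,\sh(\ts)+6\eps^2b\ones,\label{eq:emp}\\
(\Ph-\Pm)u&\preceq2\eps\nrm{u}\ones.\label{eq:u}
\end{align}
\end{subequations}
\end{lemma}

These are standard scalar bounds; in particular, \eqref{eq:emp} is an
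empirical Bernstein inequality~\cite{AMS,MP}. We derive them in
Section~\ref{sec:tails}, and first prove the theorem on the event that
they hold.

\subsection{Proof of Theorem~\ref{thm:main}, part (a)}

Each coordinate of $\sh(\cdot)$ is a semi-norm and $\Gh$ is non-negative,
so
\[
B(\theta):=\gamma\eps\nrm{\Gh\,\sh(\theta)}+H\eps^2\spn{\theta}
\]
is a semi-norm. By~\eqref{eq:rew}, \eqref{eq:emp} and the triangle
inequality,
\begin{equation}\label{eq:Ma}
M\le6B(\ts)+\nu\le6B(\that)+6B(\Delta)+\nu .
\end{equation}
Since $\sh(\Delta)\preceq M\ones$, $\spn{\Delta}\le2M$ and $\eps\le1$, we
have
\begin{equation}\label{eq:absorb}
B(\Delta)\le3H\eps M\le M/12 .
\end{equation}
Therefore $M\le12B(\that)+2\nu$, which implies~\eqref{eq:a}. \qed

\subsection{Proof of Theorem~\ref{thm:main}, part (b)}

By~\eqref{eq:rew} and~\eqref{eq:bern},
\begin{equation}\label{eq:Mb}
M\le\sqrt2\,\gamma\eps\nrm{\Gh\sigma}+H\eps^2b+\nu .
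\end{equation}
It remains to replace $\Gh$ by $\Gm$. The definition of $u$
and~\eqref{eq:u} give
\begin{equation}\label{eq:super}
\sigma=(\Id-\gamma\Pm)u\preceq(\Id-\gamma\Ph)u+2\gamma\eps\nrm{u}\ones .
\end{equation}
Multiplying by $\Gh$, we obtain
\begin{equation}\label{eq:compare}
0\preceq\Gh\sigma\preceq u+2H\eps\nrm{u}\ones
\preceq2\nrm{\Gm\sigma}\ones .
\end{equation}
Substitution into~\eqref{eq:Mb} proves~\eqref{eq:b}. \qed

\subsection{Proof of Lemma~\ref{lem:tails}}
\label{sec:tails}

Let $Y$ have standard deviation $s$ and take values in an interval of
length $w$, and let $\overline Y$ be the average of $N$ independent
copies. Bernstein's inequality~\cite[Theorem~2.10]{BLM} states that
$\overline Y-\E Y\le s\sqrt{2L/N}+wL/(3N)$ with probability at least
$1-e^{-L}$. With the same probability,
\begin{equation}\label{eq:scalar}
\overline Y-\E Y\le\sqrt2\,\eps s+\eps^2w\le2\eps w .
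\end{equation}
Here the first inequality holds surely if $\eps=1$, and the second uses
$s\le w/2$.

Fix a state $j$, let $X$ be drawn from row $j$ of $\Pm$, and set
$W:=\ts(X)-(\Pm\ts)_j$. Applying~\eqref{eq:scalar} to
$u(X)\in[0,\nrm{u}]$ gives coordinate $j$ of~\eqref{eq:u}. Applying it to
$W$ and $-W$ gives coordinate $j$ of~\eqref{eq:bern}, as well as
$|\overline W|\le2\eps b$.

Next apply it to $-W^2\in[-b^2,0]$, whose standard deviation is at most
$b\sigma_j$. The sample average of $W^2$ is
$\sh_j^2(\ts)+(\overline W)^2$, so
\[
\sigma_j^2-\sh_j^2(\ts)-(\overline W)^2
\le\sqrt2\,\eps b\sigma_j+\eps^2b^2
\le\tfrac12\sigma_j^2+2\eps^2b^2 .
\]
Thus $2\sigma_j^2\le4\sh_j^2(\ts)+24\eps^2b^2$, and so
$\sqrt2\,\sigma_j\le2\sh_j(\ts)+5\eps b$. Inserting this
into~\eqref{eq:bern} gives coordinate $j$ of~\eqref{eq:emp}.

Finally, by the sub-Gaussian tail bound, each of $\pm(\rh_j-r_j)$ exceeds
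$\rho_j\sqrt{2L/N}$ with probability at most $e^{-L}$, which
gives~\eqref{eq:rew}. We have used six one-sided bounds per state, so the
total failure probability is at most $6De^{-L}=3\delta/4$. \qed

\medskip
This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:linear}}

The hypothesis now gives $H\eps^2\le36^{-2}$. Lemma~\ref{lem:tails} and
the bounds~\eqref{eq:Ma} and~\eqref{eq:Mb} require no condition on $N$, so
only~\eqref{eq:compare} and~\eqref{eq:absorb} need to be replaced. The next
two lemmas do this, and both hold for every $N\ge1$.

\begin{lemma}[Resolvent comparison]\label{lem:log}
For any deterministic vector $v\succeq0$, with probability at least
$1-\delta/8$ we have
\[
\Gh v\preceq2\Gm v+2H\eps^2\nrm{\Gm v}\ones .
\]
\end{lemma}

\begin{lemma}\label{lem:var}
For every realization of the samples,
$\gamma\nrm{\Gh\,\sh(\Delta)}\le\sqrt{2H}\,M$.
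\end{lemma}

The events of Lemma~\ref{lem:tails} and of Lemma~\ref{lem:log} with
$v=\sigma$ hold together with probability at least $1-\delta$. On their
intersection, $\nrm{\Gh\sigma}\le3\nrm{\Gm\sigma}$, and part~(b) follows
from~\eqref{eq:Mb}. Lemma~\ref{lem:var} gives
\[
B(\Delta)\le\big(\sqrt{2H\eps^2}+2H\eps^2\big)M\le M/12,
\]
and part~(a) follows from~\eqref{eq:Ma} as before. \qed

\subsubsection{Proof of Lemma~\ref{lem:log}}

Inequality~\eqref{eq:super} uses $u$ as a drift function for the empirical
chain, in the manner of the classical Foster--Lyapunov method~\cite{MT}.
We now use a logarithm as the drift function, so that its concavity
absorbs the sampling error.

The case $v=0$ is trivial. Otherwise, scale $v$ so that $z:=\Gm v$ has
$\nrm{z}=1$, and put $f:=\log(\ones+z)$. Then
$0\preceq f\preceq z\preceq\ones$. For each state $j$, the variable
\[
\exp\big(N(\Ph f)_j\big)=\prod_{k=1}^N\big(1+z(X_{k,j})\big)
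\]
has mean $(1+(\Pm z)_j)^N$. By Markov's inequality and a union bound, with
probability at least $1-De^{-L}=1-\delta/8$,
\[
\Ph f\preceq\log(\ones+\Pm z)+\eps^2\ones .
\]
(If $\eps=1$, this holds surely.) Using concavity of the logarithm twice,
together with $\gamma\Pm z=z-v$, we have
\[
\gamma\log(\ones+\Pm z)\preceq\log(\ones+\gamma\Pm z)
=\log(\ones+z-v)\preceq f-\frac{v}{\ones+z}\preceq f-\frac v2 .
\]
The last two displays give
$v\preceq2(\Id-\gamma\Ph)f+2\gamma\eps^2\ones$. Multiplying by $\Gh$ and
using $f\preceq z$ proves the claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:var}}

This is the total variance calculation of~\cite{Sobel,AMK} (see
also~\cite{LWCC}), applied to the empirical MRP with reward $\xi$. A
variance is at most the second moment about any point, and in coordinate
$j$ we take that point to be $\Delta_j$. Since
$\gamma\Ph\Delta=\Delta-\xi$ by~\eqref{eq:error},
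\begin{align*}
\gamma\sh^2(\Delta)
&\preceq\gamma\Ph(\Delta^2)-2\Delta(\Delta-\xi)+\gamma\Delta^2\\
&\preceq-(\Id-\gamma\Ph)(\Delta^2)+2M|\xi| .
\end{align*}
Multiplying by $\Gh$ gives $\gamma\Gh\sh^2(\Delta)\preceq2M^2\ones$. The
rows of $\gamma\Gh$ are non-negative and sum to $H$, so the
Cauchy--Schwarz inequality yields
$(\gamma\Gh\sh(\Delta))^2\preceq H\gamma\Gh\sh^2(\Delta)
\preceq2HM^2\ones$. \qed

\section{Discussion}

The proofs above apply concentration only to functions determined by the
true MRP. Every step that involves the estimate $\that$ is deterministic,
which is why independence between the rows of $\Ph$ plays no role.

The argument has two limitations. First, passing from $\Gh\xi$ to
$\Gh|\xi|$ discards cancellation between states. This is harmless for
Theorem~\ref{thm:main}, but such cancellation is needed to reach the
smaller local minimax functional of~\cite{KPRWJ}. Second, the vector $u$
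is deterministic because the policy is fixed. It would be interesting to
know whether some version of Lemma~\ref{lem:log} holds for a policy
selected from the same data.

\appendix
\section{Necessity of a sample size linear in the horizon}
\label{app:lower}

Let $\Psi$ denote the deterministic expression in braces
in~\eqref{eq:b}.

\begin{proposition}\label{prop:lower}
Let $\delta=1/16$. For every $\gamma\in(0,1)$ and $N\ge1$, there is a
four-state MRP with noiseless rewards such that $\Psi>0$ and, with
probability greater than $\delta$,
\[
\nrm{\that-\ts}\ge\frac{1}{72}\min\Big\{\frac HN,\sqrt N\Big\}\,\Psi .
\]
\end{proposition}

Given any threshold $N_0(H)=o(H)$, take
$N=\lceil\max\{N_0(H),\sqrt H\}\rceil$ and let $H\to\infty$. The factor
multiplying $\Psi$ diverges, so~\eqref{eq:b} cannot hold with a universal
constant for all $N\ge N_0(H)$. The proposition concerns only the
dependence on the horizon in part~(b).

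\subsection{Proof of Proposition~\ref{prop:lower}}

Label the states $0,+,-,\dagger$ and put $p=1/(2N)$. From $0$, the chain
moves to $\dagger$ with probability $p$, and to each of $+$ and $-$ with
probability $(1-p)/2$. From $\pm$ it returns to $0$, and $\dagger$ is
absorbing. The rewards are $r(\pm)=\pm1$ and $r(0)=r(\dagger)=0$.

Since $\Pm r=0$, we have $\ts=r$ and $\spn{\ts}=2$. The vector $\sigma$
equals $\sqrt{1-p}$ at state $0$ and vanishes elsewhere, so
\[
\nrm{\Gm\sigma}=\frac{\sqrt{1-p}}{1-\gamma^2(1-p)}\le\frac1p=2N .
\]
As $L=\log512\le25/4$, it follows that $0<\Psi\le5\sqrt N+13H/N$.

With probability $(1-p)^N\ge1/2$, no transition from $0$ to $\dagger$ is
observed. Conditionally on this event, $S:=\sum_{k}r(X_{k,0})$ is a sum of
$N$ independent uniform signs. The empirical Bellman equation gives
$\that(0)=\gamma S/N+\gamma^2\that(0)$, and hence
$|\that(0)|\ge H|S|/(2N)$.

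The Paley--Zygmund inequality states that
$\Prob(Z\ge t\E Z)\ge(1-t)^2(\E Z)^2/\E Z^2$ for $Z\ge0$ and
$t\in(0,1)$. Under the conditional law, $\E S^2=N$ and $\E S^4\le3N^2$,
so $|S|\ge\sqrt N/2$ with conditional probability at least $3/16$. Thus,
with probability at least $3/32>\delta$,
\[
\frac{\nrm{\that-\ts}}{\Psi}
\ge\frac{H/(4\sqrt N)}{5\sqrt N+13H/N}
=\frac{1}{20N/H+52/\sqrt N}
\ge\frac1{72}\min\Big\{\frac HN,\sqrt N\Big\},
\]
as claimed. \qed

\end{document}
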